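# Derivative-Informed Learning on the Boolean Cube: Decision Trees and DNF Formulas under Locally Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning on the Boolean cube from random inputs labeled by the value of the target and by its finite differences. Differences of order at most $r$ carry the same information as the $r$-local membership queries of Awasthi, Feldman, and Kanade (COLT 2013). These authors asked whether decision trees of unrestricted depth can be learned in polynomial time with $O(\log n)$-local queries under every locally smooth distribution. We show that they can. First derivatives at random inputs select a small dictionary of directions, and differences along this dictionary then determine the tree. Polynomial time also holds for functions with small DNF and CNF formulas and for real-valued sums of trees. For arbitrary polynomial-size DNF formulas, we prove (i) that first derivatives alone yield a DNF hypothesis in time $n^{O(\log\log n)}$ under every locally smooth distribution, and (ii) that this exponent is optimal for statistical algorithms, even under the uniform distribution and with derivatives of order $(\log n)^{0.99}$.

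*Keywords:* PAC learning, local membership queries, derivative-informed learning, decision trees, DNF formulas

## 1. Introduction

We consider learning an unknown function $f:\{0,1\}^n\to\{0,1\}$ from examples drawn from an unknown distribution $\mu$. Decision trees and formulas in disjunctive normal form (DNF) are the central classes for which no polynomial-time algorithm is known in this setting. The situation changes with *membership queries*, which reveal $f$ at inputs of the learner's choice. Trees are then learnable under every distribution [1] (see also [2]), and DNF formulas under the uniform distribution [3]. These algorithms, however, query inputs that bear no resemblance to the data.

Awasthi, Feldman, and Kanade [4] therefore introduced *$r$-local queries*, which must lie within Hamming distance $r$ of a random example. They paired this restriction with the assumption that $\mu$ is *locally $\alpha$-smooth*:

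$$
\mu(x')\le \alpha\,\mu(x)\quad\text{whenever $x$ and $x'$ differ in one coordinate.}\tag{1}
$$

Condition (1) says only that $\log\mu$ is Lipschitz. It permits arbitrary mixtures of bounded product measures, as well as bounded-degree spin systems at any fixed temperature.

With radius $O(\log n)$, polynomial-time algorithms are given in [4] for trees of logarithmic depth under (1), and for trees of any depth under bounded product measures. The concluding section of [4] asks whether both restrictions can be removed at once:

> *Can polynomial-size decision trees of unrestricted depth be learned in polynomial time with $O(\log n)$-local queries under every locally smooth distribution?*

To our knowledge, the best previous running time is the $n^{O(\log n)}$ that is available without queries. For DNF formulas, [4] obtains time $n^{O(\log\log n)}$ with radius $O(\log n)$, but only under the uniform distribution.

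Bary-Weisberg, Daniely, and Shalev-Shwartz [5] showed that radius one suffices when every term of a DNF has examples that reveal it completely. They also proved hardness results for unrestricted distributions. Other work beyond product measures assumes further structure in $\mu$ [6, 7], or uses nonlocal queries and quasipolynomial time [8].

Our approach comes from *derivative-informed operator learning* [9], in the form developed by Yao, Luo, Cao, Kovachki, O'Leary-Roseberry, and Ghattas [10]. There, each random input is labeled by the derivative of the target as well as its value. Derivative samples identify a small set of relevant directions, and subsequent derivatives are computed only along those directions. The analysis in [10] also stresses that truncations and cutoffs must control derivatives together with values.

To transfer these ideas, let $x^B$ be $x$ with the coordinates in $B$ flipped. Define the finite differences $\Delta_S f$ by the first identity below; the second follows by Möbius inversion:

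$$
\Delta_S f(x)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}f(x^B),\qquad f(x^B)=\sum_{S\subseteq B}\Delta_S f(x).\tag{2}
$$

Thus the $r$-local queries at an example determine its derivatives up to order $r$, and conversely. Derivatives require no orthogonal basis, which makes them usable when $\mu$ is unknown and far from a product measure. We borrow this strategy from [10], but none of its theorems.

### 1.1. Contributions

In this summary, $\alpha$ is constant, and the size of the target and the inverse error are polynomial in $n$.

**(C1)** *Theorem 3.1: Polynomial-time learning of decision trees of any depth.* We answer the question above affirmatively, and more generally for functions with polynomial-size DNF and CNF formulas. The algorithm is a local implementation of Bshouty's monotone theory [1], which [4] considered unlikely to exist.

**(C2)** *Theorem 3.2: Polynomial-time learning of sums of trees.* The same guarantee holds for arbitrary real linear combinations of conjunctions. This extends the sparse polynomial theorem of [4], which concerns conjunctions without negations.

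**(C3)** *Theorem 4.1: Learning DNF formulas from first derivatives.* We obtain time $n^{O(\log\log n)}$, improving the DNF theorem of [4] in three ways: the distribution is any locally smooth one, the radius is one, and the hypothesis is a small DNF. Even with unrestricted queries, we know of no earlier bound below $n^{O(\log n)}$ under (1). The same is true for DNF hypotheses under the uniform distribution (cf. [11]).

**(C4)** *Theorem 4.2: A matching lower bound.* For fixed $\delta>0$, statistical algorithms of radius $(\log n)^{1-\delta}$ require complexity $n^{\Omega(\log\log n)}$ to learn DNF formulas. They require superpolynomial complexity at every radius $o(\log n)$.

### 1.2. Outline of the Paper

Section 2 fixes the model and relates first derivatives to the terms of a formula. Section 3 treats decision trees and their sums. Section 4 gives the upper and lower bounds for DNF formulas. Section 5 discusses limitations. Complete proofs are in the appendices.

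## 2. Local Queries and Derivative Samples

### 2.1. Mathematical Setting and Notation

*Terms.* A *term* $T$ is a set of literals on distinct variables, read as their conjunction. We write $V(T)$ for its variables, $|T|$ for its length, and $x\models T$ when $x$ satisfies it. Its indicator is $1_T$, and $\mu(T)=\mu\{x:x\models T\}$. We abbreviate $x^i=x^{\{i\}}$ and $x^T=x^{V(T)}$. If $f$ is a decision tree with $s$ leaves, then $f$ and $1-f$ both have DNF formulas with at most $s$ terms.

*Parameters.* Throughout, $s\ge1$ bounds the size of the target, $\epsilon\in(0,1)$, and $\mu$ satisfies (1) with $\alpha\ge1$. Set

$$
q=\frac1{1+\alpha},\qquad \ell=\ln\frac{16s}{\epsilon},\qquad w=\left\lceil\frac{\ell}{q}\right\rceil.
$$

A term is *short* if its length is at most $w$, and *long* otherwise. By Lemma A.1, any $s$ long terms together have mass at most

$$
s(1-q)^w\le\epsilon/16.\tag{3}
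$$

*Learners.* A learner of *radius* $r$ knows $n,s,\alpha,\epsilon$. It draws independent examples $(x,f(x))$ with $x\sim\mu$ and makes $r$-local queries. It *learns $f$ to error $\epsilon$* if, with probability at least $3/4$, its output $h$ satisfies $\mu\{h\ne f\}\le\epsilon$. Repetition and validation raise the confidence in the usual way. Our time bounds also cover the evaluation of $h$.

A *statistical learner* of radius $r$, in the sense of Kearns [12], sees only expectations. It submits functions $\psi\big(x,(f(x^B))_{|B|\le r}\big)\in[-1,1]$ and receives their means under $\mu$, up to an adversarial error of at most a *tolerance* $\tau$.

*Example: Accurate Truncation Does Not Give Accurate Derivatives.* It is tempting to cut a deep tree at depth $d$ and apply an algorithm for shallow trees. Let $f=1_T$ with $|T|=d+1$, and suppose its literals hold independently with probability $1-q$. Replacing $f$ by zero causes an error of only $(1-q)^{d+1}$. However, for each $S\subset V(T)$ of size $d$, we have $\Delta_Sf\ne0$ with probability $1-q$. A learner of radius $d$ can therefore see the discarded branch at most examples. Our proofs account for long terms explicitly.

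### 2.2. First Derivatives and Active Terms

A *derivative sample* is a triple $(x,f(x),Df(x))$, where $x\sim\mu$ and

$$
Df(x)=\big(f(x^i)-f(x)\big)_{i=1}^n.
$$

It costs $n$ queries of radius one. The support of $Df(x)$ is the *sensitive set* $\operatorname{Sens}(x)$.

**Definition 2.1 (Active Terms).** A nonempty term $\beta$ is *active at $x$* if $f(x)=1$, $x\models\beta$, and $V(\beta)\subseteq\operatorname{Sens}(x)$.

Active terms can be read from one derivative sample. They play the role of the derivative-informed directions of [10].

**Proposition 2.2 (Active Terms and Formulas).** *Let $T$ be a term of a DNF formula for $f$.*

*(i) If $x\models T$, then $\operatorname{Sens}(x)\subseteq V(T)$, and every term active at $x$ is a subset of $T$.*

*(ii) If $f(z)=0$, then there is a nonempty $\beta\subseteq T$, all of whose literals are false at $z$, that is active at $z^\beta$.*

The proof is in Appendix A.

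## 3. Polynomial-Time Learning of Decision Trees

### 3.1. The Reduced-Direction Algorithm

Let $m_2=\lceil20s/\epsilon\rceil$ and $m_1=\lceil10m_2s(2\alpha)^w\rceil$.

1. **Select directions.** Draw $m_1$ derivative samples. List the short terms active at each, and let $\mathcal B$ be the resulting dictionary. Abort if the list, counted with repetitions, exceeds $20m_1sq^{-w}$ entries.
2. **Differentiate along the dictionary.** Draw $m_2$ new examples, and call those with $f(z)=0$ *anchors*. For each anchor $z$ and each $\beta\in\mathcal B$ whose literals are all false at $z$, query $f(z^\beta)$. Let $h_z$ be the disjunction of those $\beta$ for which the answer is $1$.
3. **Output** $h=\bigwedge_z h_z$.

Empty disjunctions equal $0$, and empty conjunctions equal $1$.

### 3.2. Main Result

**Theorem 3.1 (Trees of Unrestricted Depth).** *Suppose $f$ and $1-f$ both have DNF formulas with at most $s$ terms. Under every locally $\alpha$-smooth distribution, the algorithm above learns $f$ to error $\epsilon$ with radius $w=O(\alpha\ell)$, in time*

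$$
\operatorname{poly}(n)\,(2\alpha)^{O(\alpha\ell)}.
$$

*In particular, for constant $\alpha$, decision trees with $s$ leaves are learnable in time $\operatorname{poly}(n,s,1/\epsilon)$ with radius $O(\log(2s/\epsilon))$.*

*A Sketch of the Proof.* The formula $h_z$ vanishes on every negative leaf that contains $z$. Once the anchors have visited most negative leaves by mass, $h$ has few false positives.

For the other direction, Proposition 2.2 gives a subset $\beta$ of each short term that is active at $z^\beta$. If $\beta\in\mathcal B$, then $h_z$ covers that term. By smoothness, a direction that anchors often need is also often active at random inputs, so Step 1 finds it. Details are in Appendix B. ∎

### 3.3. Remarks on the Main Result

*On the Monotone Theory.* The formula $h_z$ approximates the monotone closure of $f$ with respect to $z$. Representing $f$ as a conjunction of such closures is Bshouty's idea [1]. His algorithm finds their terms by long walks through the cube. Here, derivative samples at unrelated inputs supply those terms.

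*On the Smoothness Assumption.* By [5], a distribution-free polynomial-time learner of radius $(\log n)^{0.99}$ would improve the best known running time for learning trees from examples alone. Theorem 3.1 assumes (1), but needs neither the density of $\mu$ nor any mixing property.

### 3.4. Extension to Sums of Trees

A sum of regression trees is real-valued and can have exponentially many constant regions. For this class, we use derivatives of higher order.

**Theorem 3.2 (Sums of Terms).** *Let $f=\sum_{j=1}^s c_j1_{T_j}$, with arbitrary terms $T_j$ and real coefficients $c_j$. Under every locally $\alpha$-smooth distribution, $f$ can be learned to error $\epsilon$ with radius $\lceil\ell/q^2\rceil$, using*

$$
\operatorname{poly}(n)\,(2\alpha)^{O(\alpha^2\ell)}
$$

*operations. Values of $f$ are only added, subtracted, and compared with zero.*

*A Sketch of the Proof.* Expand $f$ by (2) at one random input $z$, and truncate at logarithmic order. This is an anchored decomposition in the sense of [13]. The truncation is exact at $x$ unless every literal of some term longer than the truncation order holds at $x$ or at $z$. That event is unlikely.

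We locate the nonzero coefficients by growing sets one variable at a time, as in [4]. A bound on $\sum_S\sqrt{\mu\{\Delta_Sf\ne0\}}$ controls both the number of sets retained and the effect of those discarded. Details are in Appendix C. ∎

## 4. Learning DNF Formulas from First Derivatives

The negative inputs of a general DNF need not be covered by a few subcubes, so anchors no longer suffice. We instead assemble each term from several active pieces.

### 4.1. Main Result

**Theorem 4.1 (DNF Formulas at Radius One).** *There is $K=(\alpha\ell)^{O(\alpha\ell)}$ such that every $s$-term DNF can be learned to error $\epsilon$, under every locally $\alpha$-smooth distribution, from derivative samples alone in time $\operatorname{poly}(n,K)$. The hypothesis is a DNF with at most $\lceil s\ln(8/\epsilon)\rceil$ terms.*

*The algorithm is a statistical learner of radius one, with at most $nK$ queries and tolerance at least $1/K$.*

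For constant $\alpha$, this gives $K=(s/\epsilon)^{O(\log\log(s/\epsilon))}$ as $s/\epsilon\to\infty$.

*A Sketch of the Proof.* Suppose we know a part $\pi$ of a short term $T$, and negative inputs satisfying $\pi$ still have noticeable mass. Moving those inputs toward $T$ shows that some $\beta\subseteq T\setminus\pi$ is active on at least $\frac12(2\alpha w)^{-|\beta|}$ times that mass.

After cutting off samples with very large sensitive sets, a boundary estimate shows that only $(\alpha\ell)^{O(j)}$ terms of length $j$ are active so often. Branching over all of them costs $(\alpha\ell)^{O(1)}$ per literal. A greedy cover then selects the hypothesis. Details are in Appendix D. ∎

Blanc, Lange, Qiao, and Tan [14] use branching over polylogarithmically many influential variables to learn trees under the uniform distribution. Under (1), the probability of reaching the relevant boundary can be exponentially small in $w$. Branching over blocks compensates for this: a rarer block supplies more literals.

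### 4.2. A Matching Lower Bound

A *$k$-junta* is a function of at most $k$ of its variables.

**Theorem 4.2 (Necessity of the Exponent).** *There is an absolute constant $c_0$ with the following property. Let $r\ge1$, $k\ge c_0r$, and $n\ge k^2$ be integers, and set $s=4^k$. Consider learning $s$-term DNF formulas to error $1/s$ under the uniform distribution.*

*(i) Every statistical learner of radius $r$, with $Q$ queries of tolerance $\tau$, satisfies*

$$
Q/\tau^2\ \ge\ \tfrac12\,s^{\frac14\log_2(k/r)}.
$$

*(ii) Every learner of radius $r$ and time $t$ yields a learner for $k$-juntas on some $N\ge k\sqrt{k/r}$ variables that uses only uniform random examples. It runs in time $t\cdot\operatorname{poly}(n,s)$ and outputs a randomized hypothesis of error at most $2^{-k}$.*

*A Sketch of the Proof.* Place a junta on a code of distance $2r+1$, and set the target to $1$ off the code. A ball of radius $r$ then contains at most one informative label. Codes are used to neutralize local queries in [4, 5]. Here, we need a code that has density at least $2^{-k}$ and whose complement has a small DNF. A product of short codes has both properties. Details are in Appendix E. ∎

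Take $n=s$ and fix $\delta\in(0,1)$. Theorems 4.1 and 4.2 show that the optimal statistical complexity $Q/\tau^2$ is $n^{\Theta(\log\log n)}$ at every radius $1\le r\le(\log n)^{1-\delta}$.

## 5. Conclusions

We showed that decision trees of unrestricted depth are learnable in polynomial time with logarithmically local queries under every locally smooth distribution. This settles the question about trees in [4], and the guarantee extends to sums of trees. For DNF formulas, we determined the statistical complexity of learning from first derivatives, up to a constant factor in the exponent.

Several limitations remain. We do not settle the separate question in [4] of learning DNF formulas in polynomial time at radius $O(\log n)$. Our lower bound concerns inverse-polynomial error, and it is unconditional only for statistical learners. Our upper bounds assume noiseless labels. Finally, we do not know whether first derivatives alone suffice to learn trees in polynomial time.

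## References

[1] N. H. Bshouty, Exact learning Boolean functions via the monotone theory, Information and Computation 123 (1995) 146–153.

[2] E. Kushilevitz, Y. Mansour, Learning decision trees using the Fourier spectrum, SIAM Journal on Computing 22 (1993) 1331–1348.

[3] J. C. Jackson, An efficient membership-query algorithm for learning DNF with respect to the uniform distribution, Journal of Computer and System Sciences 55 (1997) 414–440.

[4] P. Awasthi, V. Feldman, V. Kanade, Learning using local membership queries, COLT, PMLR 30 (2013) 398–431. arXiv:1211.0996.

[5] G. Bary-Weisberg, A. Daniely, S. Shalev-Shwartz, Distribution free learning with local queries, ALT, PMLR 117 (2020) 133–147.

[6] M. Heidari, R. Khardon, Learning DNF through generalized Fourier representations, COLT (2025).

[7] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan, Low-degree learning from localization schemes, arXiv:2604.06109 (2026).

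[8] J. Alman, S. Nadimpalli, S. Patel, R. A. Servedio, DNF learning via locally mixing random walks, STOC (2025).

[9] T. O'Leary-Roseberry, P. Chen, U. Villa, O. Ghattas, Derivative-informed neural operator: an efficient framework for high-dimensional parametric derivative learning, Journal of Computational Physics 496 (2024) 112555.

[10] B. Yao, D. Luo, L. Cao, N. Kovachki, T. O'Leary-Roseberry, O. Ghattas, Derivative-informed Fourier neural operator: universal approximation and applications to PDE-constrained optimization, arXiv:2512.14086 (2025).

[11] K. Verbeurgt, Learning DNF under the uniform distribution in quasi-polynomial time, COLT (1990) 314–326.

[12] M. Kearns, Efficient noise-tolerant learning from statistical queries, Journal of the ACM 45 (1998) 983–1006.

[13] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, H. Woźniakowski, On decompositions of multivariate functions, Mathematics of Computation 79 (2010) 953–966.

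[14] G. Blanc, J. Lange, M. Qiao, L.-Y. Tan, Properly learning decision trees in almost polynomial time, Journal of the ACM 69 (2022).

[15] A. A. Razborov, Bounded arithmetic and lower bounds in Boolean complexity, in: Feasible Mathematics II, Birkhäuser (1995) 344–386.

[16] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, STOC (1994) 253–262.

## Appendix A. Mathematical Preliminaries

The following properties of smooth distributions are standard; see [4].

**Lemma A.1 (Consequences of Smoothness).**

*(i) For every event $E$ and coordinate set $B$, we have $\mu\{z:z^B\in E\}\le\alpha^{|B|}\mu(E)$.*

*(ii) Given the values of any other coordinates, each coordinate takes either value with probability in $[q,1-q]$. In particular, $\mu(T)\le(1-q)^{|T|}$.*

*Proof.* For (i), iterate (1) and sum over $E$. For (ii), condition (1) gives $\mu(x)/(\mu(x)+\mu(x^i))\in[q,1-q]$. Averaging gives the same bounds when fewer coordinates are fixed, and the chain rule bounds $\mu(T)$. ∎

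We also use two elementary inequalities. For $p\in[0,1]$, $a\in(0,1)$, and integers $m\ge1$ and $v,d\ge0$,

$$
p(1-p)^m\le\frac1m,\qquad \sum_{j\le d}\binom vj(1-a)^{v-j}\le a^{-d}.\tag{A.1}
$$

The second follows by multiplying the $j$th summand by $a^{j-d}\ge1$ and applying the binomial theorem.

*Proof (of Proposition 2.2).* If $x\models T$, flipping a coordinate outside $V(T)$ preserves $T$. Hence $\operatorname{Sens}(x)\subseteq V(T)$. An active term and $T$ both agree with $x$, which proves (i).

For (ii), flipping all literals of $T$ that are false at $z$ produces a positive input. Let $\beta$ be an inclusion-minimal subset of these literals with $f(z^\beta)=1$. It is nonempty because $f(z)=0$. By minimality, undoing any one flip gives a negative input. Thus $\beta$ is active at $z^\beta$. ∎

## Appendix B. Decision Trees

*Proof (of Theorem 3.1).* Fix DNF formulas for $f$ and $1-f$ with at most $s$ terms each. We first bound the probability of aborting, and then analyze the algorithm without the abort rule.

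*Dictionary Size.* By Proposition 2.2(i), Lemma A.1, and (A.1), the expected number of short terms active at a sample is at most

$$
\sum_{T}(1-q)^{|T|}\sum_{j\le w}\binom{|T|}{j}\le sq^{-w}.
$$

Here $T$ ranges over all terms of $f$, including the long ones. By Markov's inequality, the algorithm aborts with probability at most $1/20$.

*False Positives.* Suppose an input $x$ and an anchor $z$ satisfy the same term $C$ of $1-f$. Let $x\models\beta$, where all literals of $\beta$ are false at $z$. Then $x$ and $z$ differ throughout $V(\beta)$ and agree on $V(C)$, so these sets are disjoint. Hence $z^\beta\models C$ and $f(z^\beta)=0$. Therefore $\beta$ does not appear in $h_z$, and $h_z(x)=0$.

It follows that $h$ vanishes on every such $C$ visited in Step 2. By (A.1),

$$
\mathbb E\,\mu\{h=1,\ f=0\}\le\sum_C\mu(C)(1-\mu(C))^{m_2}\le\frac{s}{m_2}\le\frac{\epsilon}{20}.
$$

This mass exceeds $\epsilon/2$ with probability at most $1/10$.

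*False Negatives.* Let $\mathcal F$ be the family of nonempty subsets of short terms of $f$, so $|\mathcal F|\le s2^w$. Put $p(\beta)=\mu\{x:\beta\text{ is active at }x\}$.

Call a pair $(z,\beta)$ *missed* if $z$ is drawn in Step 2, $\beta\in\mathcal F$ is active at $z^\beta$, and $\beta\notin\mathcal B$. The samples in the two steps are independent. By Lemma A.1(i), the expected number of missed pairs is at most

$$
m_2\sum_{\beta\in\mathcal F}\alpha^w p(\beta)(1-p(\beta))^{m_1}\le\frac{m_2s(2\alpha)^w}{m_1}\le\frac1{10}.
$$

Suppose no pair is missed. For every anchor $z$ and short term $T$ of $f$, Proposition 2.2(ii) then gives a subset $\beta\subseteq T$ that appears in $h_z$. Thus $h=1$ on every short term of $f$. By (3), $\mu\{h=0,\ f=1\}\le\epsilon/16$.

*Overall Bounds.* The three failure probabilities sum to $1/4$. Every query has radius at most $w$. The quantities $m_1$, $m_2$, and the abort threshold are all $(2\alpha)^{O(\alpha\ell)}$, which gives the running time. ∎

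## Appendix C. Sums of Trees

Let $f=\sum_{j=1}^s c_j1_{T_j}$ and $d=\lceil\ell/q^2\rceil$. We use the following observation:

$$
\Delta_S1_T(z)\ne0\ \Longrightarrow\ S\subseteq V(T)\text{ and $z$ satisfies all literals of $T$ outside $S$.}\tag{C.1}
$$

Indeed, a variable in $S\setminus V(T)$ makes the summands in (2) cancel in pairs. A false literal outside $S$ makes every summand zero.

### C.1. Truncation Errors

Define the Taylor polynomial of order $d$ at $z$ by

$$
(P_zf)(z^B)=\sum_{S\subseteq B,\ |S|\le d}\Delta_Sf(z).
$$

**Lemma C.1 (Expansion at a Random Input).** *For independent $x,z\sim\mu$,*

$$
\Pr[(P_zf)(x)\ne f(x)]\le s(1-q^2)^d\le\epsilon/16.
$$

*Proof.* By linearity and a union bound, it suffices to treat one term $T$. If $|T|\le d$, then $P_z1_T=1_T$ by (2) and (C.1).

Suppose $|T|>d$, and write $x=z^B$. If some literal of $T$ is false at both $x$ and $z$, its variable is outside $B$. Then (C.1) gives $(P_z1_T)(x)=0=1_T(x)$.

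Reveal the pairs $(x_i,z_i)$ for $i\in V(T)$ one at a time. By Lemma A.1(ii), each literal is false at both inputs with conditional probability at least $q^2$. The probability that this never happens is at most $(1-q^2)^d$. ∎

### C.2. Support of the Derivatives

Put $p(S)=\mu\{\Delta_Sf\ne0\}$ and $H=s(2/q)^d$.

**Lemma C.2 (Support Estimates).** *For $S'\subseteq S$, we have $p(S')\ge q^{|S\setminus S'|}p(S)$. Moreover,*

$$
\sum_{|S|\le d}p(S)\le\sum_{|S|\le d}\sqrt{p(S)}\le H.
$$

*Proof.* For $i\notin S$, we have $\Delta_{S\cup\{i\}}f(x)=\Delta_Sf(x^i)-\Delta_Sf(x)$. Hence $p(S\cup\{i\})\le(1+\alpha)p(S)$, and iteration proves the first claim.

By (C.1) and Lemma A.1(ii),

$$
p(S)\le\sum_{j:\,S\subseteq V(T_j)}(1-q)^{|T_j|-|S|}.
$$

The square root is subadditive, and $\sqrt{1-q}\le1-q/2$. Thus (A.1) gives

$$
\sum_{|S|\le d}\sqrt{p(S)}\le\sum_{j=1}^s\sum_{i\le d}\binom{|T_j|}{i}(1-q/2)^{|T_j|-i}\le H.\qquad∎
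$$

### C.3. Proof of the Main Result

*Proof (of Theorem 3.2).* Set

$$
\eta=(16H)^{-2},\qquad \eta'=q^d\eta,\qquad m=\left\lceil\frac{\ln(16H/\eta')}{\eta'}\right\rceil.
$$

Draw $m$ examples, and call $S$ *observed* if $\Delta_Sf$ is nonzero at one of them. Start with $\mathcal K=\{\varnothing\}$. For each $S\in\mathcal K$ with $|S|<d$ and each $i\notin S$, add $S\cup\{i\}$ if it is observed. Continue until no set is added, and abort if $|\mathcal K|>1+16mH$. Finally, draw a new example $z$ and output

$$
h(z^B)=\sum_{S\in\mathcal K,\ S\subseteq B}\Delta_Sf(z).
$$

Each of the following events has probability at most $1/16$. All sets mentioned have size at most $d$.

1. More than $16mH$ sets are observed. Their expected number is at most $mH$.
2. Some $S$ with $p(S)\ge\eta'$ is not observed. There are at most $H/\eta'$ such sets, and each is unobserved with probability at most $e^{-m\eta'}$.
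3. Some $S$ with $p(S)<\eta$ has $\Delta_Sf(z)\ne0$. By Lemma C.2, these probabilities sum to at most $\sqrt\eta\,H$.
4. We have $\mu\{P_zf\ne f\}>\epsilon$. This follows from Lemma C.1 and Markov's inequality.

Suppose none occurs, so the algorithm does not abort. If $|S|\le d$ and $\Delta_Sf(z)\ne0$, then $p(S)\ge\eta$. Every subset $S'$ of $S$ has $p(S')\ge\eta'$ and is observed. Hence $S\in\mathcal K$. It follows that $h=P_zf$, whose error is at most $\epsilon$.

Each derivative takes at most $2^d$ queries of radius $d$. The number of operations is $\operatorname{poly}(n,2^d,m,H)$, as required. ∎

## Appendix D. DNF Formulas

### D.1. A Boundary Estimate

The first step of the next proof adapts Razborov's encoding argument for the switching lemma [15].

**Lemma D.1 (Boundary of a Set of Negative Inputs).** *Let $g$ be a DNF whose terms have length at most $W\ge1$, and let $Z\subseteq g^{-1}(0)$ be nonempty. Then*

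$$
\mu\{x:g(x)=1\text{ and $x$ has a neighbor in }Z\}\le8\alpha^2W^2\,\mu(Z)\ln\frac2{\mu(Z)}.
$$

*Proof.* For $g(z)=0$, call a coordinate set $J$ *free at $z$* if $g(z^{J'})=1$ for every nonempty $J'\subseteq J$. Subsets of free sets are free. Let $\nu(z)$ be the largest size of a free set at $z$.

*Free Sets Are Small on Average.* For each $y$, there are at most $W^j$ pairs $(z,J)$ with $J$ free at $z$, $|J|=j$, and $z^J=y$. This is clear for $j=0$. For $j\ge1$, such pairs exist only if $g(y)=1$. Fix a term $T$ satisfied by $y$. Since $g(z)=0$, the set $J$ contains some $i\in V(T)$. Then $(z,J\setminus\{i\})$ is a pair for $y^i$, and the claim follows by induction.

Since $\mu(z)\le\alpha^j\mu(z^J)$, we obtain

$$
\sum_{z:\,g(z)=0}\mu(z)\binom{\nu(z)}j\le(\alpha W)^j.
$$

Multiply by $(2\alpha W)^{-j}$ and sum over $j\ge0$:

$$
\sum_{z:\,g(z)=0}\mu(z)\left(1+\frac1{2\alpha W}\right)^{\nu(z)}\le2.
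$$

Jensen's inequality on $Z$, together with $\ln(1+u)\ge u/2$ for $u\in[0,1]$, yields

$$
\mathbb E[\nu(z)\mid z\in Z]\le4\alpha W\ln\frac2{\mu(Z)}.\tag{D.1}
$$

*Sensitive Sets Contain Large Free Sets.* Let $z\in Z$ have $m$ coordinates $i$ with $g(z^i)=1$. For each, choose a term $T_i$ satisfied by $z^i$; necessarily $i\in V(T_i)$. Join two of these coordinates $i\ne i'$ if $i'\in V(T_i)$ or $i\in V(T_{i'})$.

This graph has at most $(W-1)m$ edges. By Turán's theorem, it has an independent set $J$ of size at least $m/(2W-1)$. For $i\in J'\subseteq J$, we have $z^{J'}\models T_i$, so $J$ is free. Thus $m\le2W\nu(z)$.

The mass in the statement is therefore at most $\alpha\sum_{z\in Z}\mu(z)\,2W\nu(z)$. Applying (D.1) completes the proof. ∎

### D.2. Extending a Partial Term

Fix a DNF for $f$ with at most $s$ terms. Set

$$
M=\left\lceil s\ln\frac8\epsilon\right\rceil,\qquad \gamma=\frac{\epsilon}{8M},\qquad \theta=\frac1{2\alpha w},\qquad W=\left\lceil\frac1q\ln\frac{2sq^{-w}}{\gamma}\right\rceil.
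$$

Terms of length greater than $W$ have total mass at most $\zeta=s(1-q)^W$, and

$$
q^{-w}\zeta\le\gamma/2.\tag{D.2}
$$

For a term $\pi$ and a nonempty term $\beta$ on disjoint variables, define

$$
\begin{aligned}
R(\pi)&=\mu\{x:x\models\pi,\ f(x)=0\},\\
A_\pi(\beta)&=\mu\{x:x\models\pi,\ \beta\text{ is active at }x,\ |\operatorname{Sens}(x)|\le W\}.
\end{aligned}
$$

Both are probabilities of events determined by one derivative sample. Adding literals to $\beta$ cannot increase $A_\pi(\beta)$.

**Lemma D.2 (A Correct Extension Is Frequent).** *Let $T$ be a short term of $f$, and let $\pi\subseteq T$ satisfy $R(\pi)\ge\gamma$. Then some nonempty $\beta\subseteq T\setminus\pi$ satisfies*

$$
A_\pi(\beta)\ge\tfrac12\theta^{|\beta|}R(\pi).
$$

*Proof.* For every negative $z\models\pi$, Proposition 2.2(ii) gives a nonempty $\beta\subseteq T\setminus\pi$ that is active at $z^\beta$. Also $z^\beta\models\pi$. By Proposition 2.2(i), positive inputs with more than $W$ sensitive coordinates have mass at most $\zeta$. Lemma A.1(i) therefore gives

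$$
R(\pi)\le\sum_{\varnothing\ne\beta\subseteq T\setminus\pi}\alpha^{|\beta|}\big(A_\pi(\beta)+\zeta\big).
$$

Since $\sum_\beta\alpha^{|\beta|}\le(1+\alpha)^w=q^{-w}$, inequality (D.2) implies $\sum_\beta\alpha^{|\beta|}A_\pi(\beta)\ge R(\pi)/2$. If the conclusion failed, this sum would be at most

$$
\frac{R(\pi)}2\left[\left(1+\frac1{2w}\right)^w-1\right]<\frac{R(\pi)}2,
$$

a contradiction. ∎

**Lemma D.3 (Few Extensions Are Frequent).** *Let $\kappa=1+8\alpha^2W^2\ln(2/\gamma)$. For every term $\pi$ with $R(\pi)\ge\gamma$ and every $j\ge1$,*

$$
\sum_{|\beta|=j}A_\pi(\beta)\le\kappa W^jR(\pi).
$$

*Proof.* Each input contributes to at most $W^j$ summands. A contributing input is positive and has a neighbor in $Z=\{z:z\models\pi,\ f(z)=0\}$.

Let $g$ consist of the terms of $f$ of length at most $W$. By Lemma D.1, contributing inputs with $g(x)=1$ have mass at most $(\kappa-1)R(\pi)$. The others have mass at most $\zeta\le R(\pi)$. ∎

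### D.3. Proof of the Main Result

*Proof (of Theorem 4.1).* Tildes denote estimates of tolerance $\tau=\gamma\theta^w/16$.

*The Search.* Build a tree whose nodes are labeled by short terms, starting with the empty term. At a node $\pi$, proceed as follows.

1. If $\widetilde R(\pi)\le2\gamma$, add $\pi$ to a list $\mathcal L$ and give it no children.
2. Otherwise, examine terms $\beta$ on variables outside $V(\pi)$, of length at most $w-|\pi|$. Start with single literals. Whenever $\widetilde A_\pi(\beta)\ge2\tau$, examine all admissible one-literal extensions of $\beta$. Each term is examined at most once at this node.
3. For every examined $\beta$ with $\widetilde A_\pi(\beta)\ge\frac14\theta^{|\beta|}\widetilde R(\pi)$, create the child $\pi\cup\beta$.

At a node that reaches Step 2, we have $R(\pi)\ge\gamma$. Hence

$$
\tau\le\theta^jR(\pi)/16\qquad\text{for }0\le j\le w.\tag{D.3}
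$$

*Completeness.* Let $T$ be a short term of $f$. Among nodes whose labels are subsets of $T$, choose one with a longest label $\pi$. Suppose it reaches Step 2, and take $\beta$ from Lemma D.2.

By (D.3) and monotonicity, every nonempty $\beta'\subseteq\beta$ has $A_\pi(\beta')\ge8\tau$. Thus $\beta$ is examined. Moreover,

$$
\widetilde A_\pi(\beta)\ge\tfrac7{16}\theta^{|\beta|}R(\pi)\ge\tfrac14\theta^{|\beta|}\widetilde R(\pi).
$$

Then $\pi\cup\beta\subseteq T$ is a child, contradicting the choice of $\pi$. Consequently, every short term of $f$ has a subset in $\mathcal L$. Every $\pi\in\mathcal L$ also satisfies $R(\pi)\le3\gamma$.

*Size of the Search.* By (D.3), a child with $|\beta|=j$ has

$$
A_\pi(\beta)\ge\left(\tfrac14\cdot\tfrac{15}{16}-\tfrac1{16}\right)\theta^jR(\pi)\ge\tfrac18\theta^jR(\pi).
$$

Lemma D.3 bounds the number of such children by $8\kappa(W/\theta)^j\le\Lambda^j$, where $\Lambda=8\kappa W/\theta$. An integer $v\ge1$ has $2^{v-1}$ ordered decompositions into positive parts. The number of nodes is therefore at most

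$$
1+\sum_{v=1}^w2^{v-1}\Lambda^v\le(2\Lambda)^w.
$$

At each node, $\sum_{|\beta|\le w}A_\pi(\beta)\le(W+1)^w$, and every term extended in Step 2 has $A_\pi(\beta)\ge\tau$. At most $2n\big(1+(W+1)^w/\tau\big)$ terms are thus examined there.

*Selecting the Hypothesis.* If $\mathcal L$ is empty, then $f$ has no short terms, and $h=0$ suffices by (3). Otherwise, start with $h_0=0$. For $t=0,\dots,M-1$, choose $\pi\in\mathcal L$ maximizing the estimate of

$$
\mu\{x:x\models\pi,\ f(x)=1,\ h_t(x)=0\},
$$

and set $h_{t+1}=h_t\vee\pi$.

Let $u_t=\mu\{f=1,\ h_t=0\}$. At most $s$ members of $\mathcal L$ cover all short terms of $f$. By (3),

$$
u_{t+1}\le u_t-\frac{u_t-\epsilon/16}{s}+2\tau.
$$

Iteration gives $u_M\le e^{-M/s}+\epsilon/16+2s\tau\le\epsilon/4$. The false positives of $h_M$ have mass at most $3\gamma M=3\epsilon/8$. Thus $h_M$ has error less than $\epsilon$.

*Overall Bounds.* We have $w=O(\alpha\ell)$ and $\ln(1/\gamma)=O(\ell)$, while $W$, $1/\theta$, and $\Lambda$ are $(\alpha\ell)^{O(1)}$. For a suitable $K=(\alpha\ell)^{O(\alpha\ell)}$, there are at most $nK$ queries, and $\tau\ge1/K$.

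To run the algorithm on derivative samples, answer each query with $O(K^2\log(2nK))$ fresh samples, and stop after at most $nK$ queries. By Hoeffding's inequality and a union bound, all answers are within tolerance with probability at least $3/4$. ∎

## Appendix E. The Lower Bound

### E.1. A Dense Code with a Small Formula

**Lemma E.1 (Product Code).** *If $c_0$ is sufficiently large and $k\ge c_0r$, there is a binary linear code $\mathcal C$, constructible in time $2^{O(k)}$, with the following properties:*

*(i) its length is $n_0\le k^2$, and its dimension is $N\ge k\sqrt{k/r}$;*

*(ii) its minimum distance is at least $2r+1$, and $|\mathcal C|/2^{n_0}\ge2^{-k}$;*

*(iii) its complement has a DNF with at most $k2^k$ terms, and a nearest codeword can be found in time $2^{O(k)}$.*

*Proof.* We use the Gilbert–Varshamov construction. Greedily build an inclusion-maximal linear code $\mathcal C_0\subseteq\{0,1\}^k$ of distance at least $2r+1$. Every vector is within distance $2r$ of $\mathcal C_0$, since otherwise it could be added to the span. Hence

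$$
|\mathcal C_0|\ge\frac{2^k}{\sum_{j\le2r}\binom kj}\ge2^{k-\rho},\qquad \rho=2r\log_2\frac{ek}{2r}.
$$

Let $L=\lfloor k/\rho\rfloor$ and $\mathcal C=\mathcal C_0^L$. For sufficiently large $c_0$, we have $\rho\le k/2$ and $2\sqrt{k/r}\le L\le k$.

The length is $kL$, and the dimension is at least $(k-\rho)L\ge k\sqrt{k/r}$. The density is at least $2^{-\rho L}\ge2^{-k}$, and the distance is that of $\mathcal C_0$. For (iii), use one term for each forbidden pattern in each block, and decode each block by enumeration. ∎

### E.2. Proof of the Main Result

*Proof (of Theorem 4.2).* Choose a set $I$ of $N$ coordinates on which $\mathcal C$ projects bijectively. Let $c(y)$ be the codeword with projection $y\in\{0,1\}^N$. Write inputs as $x=(x',x'')$ with $x'\in\{0,1\}^{n_0}$. For a $k$-junta $g$ on $\{0,1\}^N$, define

$$
f_g(x)=[x'\notin\mathcal C]\vee g(x'_I).
$$

This is a DNF with at most $(k+1)2^k\le s$ terms.

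*Simulation.* Given one uniform example $(y,g(y))$, draw a uniform $x$. If $x'$ is at distance greater than $r$ from $\mathcal C$, return $x$. Every label in its ball of radius $r$ is $1$.

Otherwise, write $x'=c\oplus u$ with $c\in\mathcal C$ and $|u|\le r$, and return $(c(y)\oplus u,x'')$. The balls of radius $r$ around codewords are disjoint. Conditional on this case, $c$ is uniform and independent of $u$, so replacing it by $c(y)$ preserves the distribution of $x$.

The only codeword within distance $r$ of $c(y)\oplus u$ is $c(y)$. Thus every label in the ball is known: it is $g(y)$ when the first $n_0$ coordinates equal $c(y)$, and $1$ otherwise. This simulates an example of $f_g$ and all its local queries exactly.

*Part (ii).* Run the given learner on simulated examples. If its hypothesis $h$ has error at most $4^{-k}$, then its error conditional on $x'\in\mathcal C$ is at most $2^{-k}$. The hypothesis $y\mapsto h(c(y),x'')$, with $x''$ uniform, proves the claim.

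*Part (i).* We apply the parity argument of [12, 16]. For $S\subseteq\{1,\dots,N\}$ with $|S|=k$, let $g_S$ be the parity on $S$, and put $\chi_S=(-1)^{g_S}$. The simulation uses only $y$, the bit $g_S(y)$, and independent randomness. Hence the mean of any statistical query $\psi$ has the form

$$
a_\psi+\mathbb E_y[b_\psi(y)\chi_S(y)],
$$

where $a_\psi$ and $b_\psi$ do not depend on $S$, and $|b_\psi|\le1$. By Parseval's identity, $a_\psi$ is a valid answer for all but at most $\tau^{-2}$ sets $S$. Let the oracle return $a_\psi$ whenever it is valid, and the exact mean otherwise.

Fix the learner's randomness, and consider the run in which every answer is $a_\psi$. This is the actual run for all but at most $Q/\tau^2$ sets $S$. Let $h$ be its output, and put

$$
\bar h(y)=\mathbb E_{x''}\big[(-1)^{h(c(y),x'')}\big].
$$

If $h$ has error at most $1/s$ for $f_{g_S}$, then $\mathbb E[\bar h\chi_S]\ge1-2^{1-k}\ge1/2$. By Parseval's identity, this holds for at most four sets $S$.

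Averaging over $S$ and the learner's randomness gives

$$
\frac34\binom Nk\le\frac Q{\tau^2}+4.
$$

Finally,

$$
\binom Nk\ge(N/k)^k\ge(k/r)^{k/2}=s^{\frac14\log_2(k/r)}\ge16.
$$

Therefore $Q/\tau^2\ge\frac12\binom Nk$, which proves the stated bound. ∎
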